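# Lost in Projection: How Much Non-negative Rank Survives a Random Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what the random binary projections used to speed up Non-negative Matrix Factorization (NMF) do to the non-negative rank. A non-negative matrix of rank $r$ can have arbitrarily large non-negative rank. We show that after projecting to $d$ dimensions with $p$ ones per column, its non-negative rank is $O((rd/p)\log\log d)$ with high probability, provided $r$ exceeds a fixed power of $\log d$. The main ingredient is a probabilistic version of Carathéodory's theorem: for any finite family of vectors in $\mathbb{R}^r$, some $O(r\log\log r)$ vectors in their cone generate all but an $r^{-10}$ fraction of their subset sums. This bound is optimal, and dictionaries made of the original vectors can require $\Omega(r\log r)$. For the non-negative rank itself we prove a lower bound of $r\,((d/p)\log\log d)^{1-o(1)}$.

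## 1 Introduction

What does a random projection do to a non-negative matrix that has no small non-negative factorization? Sharan, Tai, Bailis and Valiant [1] propose to factorize $M\in\mathbb{R}_{\ge0}^{m\times n}$ by first factorizing $\tilde M=MP^T$, where $P\in\{0,1\}^{d\times n}$ has $p$ randomly placed ones in each column. They prove that a factorization $M=WH$ with random sparse $H$ remains the sparsest one after projection.

Their theorem assumes that the dictionary $W$ has full column rank. For non-negative factors, this forces the rank of $M$ to equal its *non-negative rank* $\operatorname{rank}_+(M)$, the least inner dimension of a non-negative factorization. In general these quantities are far apart, and the gap is what makes some polytopes hard to describe by linear programs [2]. Matrices of rank 3 have unbounded non-negative rank [3], and $n\times n$ matrices of rank $n^{o(1)}$ can have non-negative rank $n^{1-o(1)}$ [4]. We ask how much of this gap survives the projection.

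**Our contributions.** We show that, for $r$ at least polylogarithmic in $d$, the surviving gap is a factor of $O((d/p)\log\log d)$. This does not depend on the size of $M$, its entries, or its non-negative rank. The factorization is exact, and its dictionary can be fixed before $P$ is drawn. We also show that both $d/p$ and the iterated logarithm are necessary.

We highlight three consequences.

**Subset sums.** Carathéodory's theorem writes each point of a cone in $\mathbb{R}^r$ using $r$ generators, which depend on the point. We show that a *single* family of $O(r\log\log r)$ vectors in the cone serves almost all of the $2^n$ subset sums of the generators. Nothing similar holds for general distributions on convex sets: the convex hull of $N$ points in a ball contains at most an $N2^{-r}$ fraction of its volume [5].

**Dense projections.** For $p=d/2$ and $d=\operatorname{poly}(r)$, every rank $r$ matrix has non-negative rank $O(r\log\log r)$ after projection. The bound $O(r)$ is false.

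**Overcomplete dictionaries.** The general bound improves on the trivial bound $d$ only when $p\gg r\log\log d$. If columns of $M$ repeat, a collapse already occurs for $p=O(\log n)$ and the projection dimension used in [1]. There the non-negative rank can drop from $R^{1-o(1)}$ to $R^{o(1)}$, where $R$ is the size of the true dictionary.

## 2 Related Work

**Compressed NMF.** Random projections are used to accelerate NMF in [1, 6, 7]. These works aim to retain a factorization of a given size. We know of no earlier study of the worst-case non-negative rank of the projected matrix. Our dictionaries consist of non-negative combinations of data points, as in convex NMF [8].

**Extension Complexity.** Kwan, Sauermann and Zhao [4] determine the extension complexity of random polytopes in fixed dimension. They also construct the separation quoted above, using a theorem of Sgall [9]. We use their construction as a building block. Our task is to show that many copies of it remain hard *together* after the projection mixes them.

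**Sparsification of Zonotopes.** The closest techniques are those for approximating a sum of segments by few segments [10, 11, 12]. Combined with the reweighting idea of Cohen et al. [13], they lead to the bound $O((rd/p)\log d)$, which is our first step (Lemmas 1 and 2). These methods select a subset of the columns. We show that no such method can beat that bound, so going further requires a different kind of dictionary.

**Group Testing.** Our additional dictionary elements are random pools of columns. The lower bound adapts the correlation argument of Aldridge [14], who showed that non-adaptive pooling cannot beat individual testing when defective items are common (see also [15]). Our use of fresh randomness to reduce a residual repeatedly follows the golfing scheme of Gross [16].

## 3 Our Approach

Throughout, the columns of $P$ are independent and uniform among binary vectors with $p$ ones. We call the columns of a dictionary *atoms*. A set $A\subseteq[n]$ is *$\theta$-random* if it contains each index independently with probability $\theta$. The support of each row of $P$ is $\theta$-random with $\theta=p/d$. We therefore need a few atoms whose cone contains a random subset sum of the columns of $M$. We find them in three steps.

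**Sampling.** We sample $O((r/\theta)\log\log d)$ columns according to a variant of their Lewis weights. These generate the subset sum up to a non-negative remainder with small total weight.

**Pooling.** We add $O(r/\theta)$ random sums of columns. These generate the remainder up to a small signed error.

**Iterating.** We hold back a fraction of the subset sum to absorb this error, and repeat with fresh pools. A separation argument then makes the representation exact.

### 3.1 Choosing the atoms

The following informal example explains the iterated logarithm. Let $\theta=1/2$, and let $M$ be block diagonal with $K$ columns in convex position in each block. If $K\ll\log d$, every column is the only one selected from its block by some row of $P$. A dictionary made of columns must then contain all of them.

An atom that pools columns from many blocks can do the same job, because its unwanted contributions can be subtracted from blocks that lie well inside their cones. The atom becomes useless when it touches an empty block. Empty blocks thus act like defective items of prevalence $2^{-K}$. Pooling starts to help when the prevalence falls below about $1/\log d$, that is, at $K\approx\log\log d$. Table 1 summarizes what we prove.

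*Table 1: Worst-case number of atoms needed to factorize $MP^T$, for $p\le d/2$ and $d^\eta\le r\le pd^{-\eta}$ with $\eta>0$ fixed.*

| Allowed atoms | Number of atoms |
|---|---|
| Columns of $M$ | $\Theta\big(r\,(d/p)\log d\big)$ |
| Non-negative combinations of columns of $M$ | $\Theta\big(r\,(d/p)\log\log d\big)$ |
| Arbitrary non-negative vectors | $r\,\big((d/p)\log\log d\big)^{1-o(1)}$ |

## 4 Guarantees for our approach

Part (a) of Theorem 1 gives the upper bounds in Table 1, and Part (b) gives the lower bounds. Logarithms are natural, and we have not optimized the exponent 28.

**Theorem 1.** *Let $d\ge16$ and $r\le d$.*

*(a) For every non-negative $M$ of rank at most $r$, there is a dictionary $W$ of*
$$O\Big(\frac dp\,\min\big\{r\log d,\ (r+\log^{28}d)\log\log d\big\}\Big)$$
*atoms in the cone of the columns of $M$ such that, with probability at least $1-1/d$, $MP^T=W\tilde H$ for some $\tilde H\ge0$. The first bound is attained using columns of $M$.*

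*(b) Fix $\eta>0$ and let $d\to\infty$, with $p\le d/2$, $d^\eta\le r\le pd^{-\eta}$ and $n\ge d$. For each row of Table 1, there is a non-negative $M$ with $n$ columns and rank at most $r$ such that, with probability $1-o(1)$, every non-negative factorization of $MP^T$ with the allowed atoms needs the stated number of them. The atoms may depend on $P$.*

### 4.1 Guarantees for random subset sums

Part (a) follows by applying the next theorem to the columns of $M$, with $\theta=p/d$ and $\delta=d^{-2}$, and taking a union bound over the rows of $P$.

**Theorem 2.** *Let $x_1,\dots,x_n\in\mathbb{R}^r$, let $A$ be $\theta$-random, and let $0<\delta\le1/2$. Put $L=\lceil\log(r/(\theta\delta))\rceil+L_0$, where $L_0$ is a large absolute constant. There are*
$$O\big(\theta^{-1}\min\{rL,\ (r+L^{28})\log L\}\big)$$
*vectors in $\operatorname{cone}(x_1,\dots,x_n)$ whose cone contains $\sum_{j\in A}x_j$ with probability at least $1-\delta$.*

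*Proof.* We give the main steps here. Appendix A states the concentration inequalities we use, and Appendix B proves Lemmas 1, 2, 3 and 5. Call an event *likely* if it fails with probability $O(e^{-10L})$. Implicit constants are absolute, and $L_0$ is chosen last.

We first put the vectors in a convenient position, at the price of shrinking a few of them.

**Lemma 1.** *For any $0<\gamma\le\alpha$ there are $\sigma_j\in[0,1]$ and $w_j\in[\gamma,\alpha]$ with $\sum_jw_j\le\gamma n+4r$ such that, in suitable coordinates on the span of the $\sigma_jx_j$,*
$$\sigma_jx_j=w_ju_j,\qquad\|u_j\|\le1,\qquad\sum_jw_ju_ju_j^T=I.$$
*At most $4r/\alpha$ indices have $\sigma_j<1$, and all of them have $w_j=\alpha$.*

Sampling with these weights proves the first bound of the theorem.

**Lemma 2.** *There are a set $J$ of size $O(rL/\theta)$ and numbers $\mu_j\ge0$ such that it is likely that $\sum_{j\in A}x_j=\sum_{j\in A\cap J}h^*_j\mu_jx_j$ for some $h^*_j\in[3/4,5/4]$.*

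For the second bound, replace $r$ by $\max\{r,L^{28}\}$, which is still at most $e^L$. Replace the vectors by $(\mu_jx_j)_{j\in J}$, so that $n=O(rL/\theta)\le e^{3L}$. Write $Xh=\sum_jh_jx_j$. We must generate $Xh^*$, where $h^*\in[3/4,5/4]^A$ is independent of the atoms drawn below.

Let $t=C\log L$ for a large constant $C$, and apply Lemma 1 with $\gamma=\theta/L$ and $\alpha=\theta/t$. Take as atoms the at most $4rt/\theta$ vectors with $\sigma_j<1$. These generate $\sum_{j\in A}h_j^*(1-\sigma_j)x_j$, so we may replace each $x_j$ by $\sigma_jx_j/\theta$. With $\omega_j=w_j/\theta$, we now have
$$x_j=\omega_ju_j,\qquad\frac1L\le\omega_j\le\frac1t,\qquad\theta\sum_j\omega_ju_ju_j^T=I,\qquad\theta\sum_j\omega_j=O(r).\tag{1}$$
For a set $S$, let $\Sigma_S=\sum_{j\in S}\omega_ju_ju_j^T$. We measure errors using the zonotope $Z=\{Xe:e\in[-1,1]^A\}$. By coupling, we may assume that $A$ contains three independent $(\theta/3)$-random sets $A_0,A_1,A_2$.

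Since $t$ is only of order $\log L$, the matrix $\Sigma_A$ may be singular. However, it has few small eigenvalues.

**Lemma 3.** *It is likely that $\sum_{j\in A}\omega_j=O(r)$ and that $\Sigma_{A_0}$, and hence $\Sigma_A$, has at most $r/L^{13}$ eigenvalues below $1/24$.*

We now carry out the sampling step. Let $T$ contain each $j$ independently with probability $t\omega_j$, and take the $x_j$ with $j\in T$ as atoms. By (1), $\mathbb{E}|T|=O(rt/\theta)$. Define the set of remainders
$$\mathcal S=\{s\in[0,2]^A:\ \|s\|_1\le2r/L^8\}.$$

**Lemma 4.** *Fix $A$ as in Lemma 3. It is likely that, for every $h\in[1/2,3/2]^A$,*
$$Xh\in\operatorname{cone}\{x_j:j\in T\cap A\}+X\mathcal S.$$

*Proof.* All sums in this proof are over $A$. For a vector $v$, write $f_j=\langle u_j,v\rangle$, and let $\mathcal V=\{v:\sum\omega_j|f_j|\le1\}$. Put $\beta=L^9/r$ and $\phi(f)=\min\{\max\{-f,0\},\beta\}$. Let $\delta_j$ indicate $j\in T$, and consider the centered process
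$$Y(v)=\sum(\omega_j-\delta_j/t)\,\phi(f_j).$$
We claim that $\sup_{\mathcal V}Y\le0.1$ is likely.

Let $b=\lceil r/L^{11}\rceil$. Maurey's covering bound, applied to the vectors $(\omega_jf_j)_j$, partitions $\mathcal V$ into at most $(2n+1)^b$ cells. Since $\omega_j\ge1/L$, any $v,v_0$ in one cell satisfy
$$\|\Sigma_A^{1/2}(v-v_0)\|^2\le4L/b\le4L^{12}/r.\tag{2}$$
Fix a cell and a point $v_0$ in it. Let $g=t^{-1}\sum\epsilon_j\delta_ju_j$ with independent random signs $\epsilon_j$, so that $\mathbb{E}gg^T=\Sigma_A/t$. Symmetrization and contraction give $\mathbb{E}\sup Y\le2\,\mathbb{E}\sup\langle g,v-v_0\rangle$, with both suprema over the cell.

Let $Q$ project onto the eigenvectors of $\Sigma_A$ with eigenvalue below $1/24$. By Lemma 3, $\mathbb{E}\|(\Sigma_A^+)^{1/2}Qg\|^2\le r/L^{13}$. Together with (2), this gives $\mathbb{E}\sup\langle Qg,v-v_0\rangle=O(L^{-1/2})$.

For the other component, write $(I-Q)g=\sum\omega_ic_iu_i$ with $c_i=u_i^T\Sigma_A^+(I-Q)g$. Each $c_i$ is a sum of independent centered terms bounded by $24/t$, with total variance at most $24/t$. Bernstein's inequality gives $\mathbb{E}(|c_i|-0.001)_+^2\le L^{-13}$ when $C$ is large. Splitting $|c_i|$ at $0.001$ and using (2),
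$$\mathbb{E}\sup\langle(I-Q)g,v-v_0\rangle\le0.002+\sqrt{4L^{12}/r}\cdot\sqrt{O(r)L^{-13}}=0.002+O(L^{-1/2}).$$
Hence $\mathbb{E}\sup Y\le0.01$ on each cell.

The terms of $Y(v)$ are bounded by $\beta$, and their total variance is at most $\sum\omega_j\phi(f_j)^2\le\beta$. Apply Talagrand's inequality with $x=b\log(2n+1)+10L$. As $\beta x=O(1/L)$, a union bound over the cells proves the claim.

Now suppose that the claim holds and the conclusion fails for some $h$. By separation, some $v$ has $f_j\ge0$ on $T\cap A$ and $\sum\omega_j(h_j-s_j)f_j<0$ for all $s\in\mathcal S$. Scale it so that $\sum\omega_j|f_j|=1$. Then $\sum\omega_j\phi(f_j)=Y(v)\le0.1$, so the indices with $-\beta\le f_j<0$ carry at most $0.1$ of this unit mass.

At most $L/\beta=r/L^8$ indices have $f_j<-\beta$. Let $s\in\mathcal S$ equal 2 on them and 0 elsewhere. Whenever $f_j<-\beta$ or $f_j\ge0$, we have $(h_j-s_j)f_j\ge|f_j|/2$. Therefore $\sum\omega_j(h_j-s_j)f_j\ge0.45-0.15>0$, a contradiction. □

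Pools will contain vectors from outside $A$. Lemma 5 shows that $Z$ can absorb their contribution, as long as we avoid a small exceptional set.

**Lemma 5.** *It is likely that there is a set $G\supseteq A$, determined by $A,A_0$ and omitting $O(r/(\theta L^{12}))$ indices, with the following properties.*

1. *$\theta\sum_{j\in G\setminus A}x_j\in O(L^2)Z$.*
2. *Let $\zeta_{a,j}$, for $j\in G\setminus A$, be fresh independent centered variables with $|\zeta_{a,j}|\le\varepsilon$ and $\sum_a\operatorname{Var}\zeta_{a,j}\le\varepsilon^2\theta$ for every $j$. Then it is likely that $\sum_{a,j}\zeta_{a,j}x_j\in O(\varepsilon L^2)Z$.*

A *pool* is a $\rho$-random set $a\subseteq[n]$ with $\rho=\theta L^5/r$, and its atom is $\sum_{j\in a}x_j$. A *batch* consists of $2N_0$ independent pools, where $N_0=\lceil r/(\theta L)\rceil$.

**Lemma 6.** *Fix $A$ and $G$ as in Lemma 5, and fix $s\in\mathcal S$. It is likely that the cone of a fresh batch contains a point of $Xs+\frac1{32}Z$.*

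*Proof.* A pool lies inside $G$ with probability $1-O(L^{-7})$, so it is likely that at least $N_0$ pools do. We use the first $N_0$ of these, which are independent $\rho$-random subsets of $G$. Put $D=\rho N_0\ge L^4$ and give pool $a$ the coefficient
$$\lambda_a=\frac1D\sum_{j\in a\cap A}s_j\ \ge0.$$
The resulting point is $Xc$, where $c_j=\sum_{a\ni j}\lambda_a$.

Note that $\rho\|s\|_1\le2\theta L^{-3}$. By Bernstein's inequality, it is likely that every $\lambda_a$ is $O(L^{-3})$ and that every $i\in A$ lies in $(1\pm O(1/L))D$ of the pools. Given the pools containing $i\in A$, the contribution of the other indices to $c_i$ is a sum of independent terms bounded by $2/D$, with mean $O(L^{-3})$. Hence it is likely that $|c_i-s_i|=O(1/L)$ for all $i\in A$.

Next, condition on the intersections of the pools with $A$. For $j\in G\setminus A$,
$$c_j=\bar c+\sum_a\lambda_a\big(\mathbf 1[j\in a]-\rho\big),\qquad\bar c=\rho\sum_a\lambda_a=O(\theta L^{-3}).$$
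The centered terms satisfy the hypotheses of Part 2 of Lemma 5 with $\varepsilon=O(L^{-3})$, and Part 1 handles $\bar c$. Thus it is likely that $Xc-Xs\in O(1/L)Z\subseteq\frac1{32}Z$. □

We now complete the proof of Theorem 2. Add $2L$ independent batches, for a total of $O(r/\theta)$ further atoms. Let $\mathcal C$ be the cone of all the atoms.

Consider $h\in[5/8,11/8]^A$ chosen independently of the batches. Apply Lemma 4 to $h-\frac18\mathbf 1$, and apply Lemma 6 with the first batch to the resulting remainder. This gives
$$Xh\in\mathcal C+\tfrac18Xh'\qquad\text{for some }h'\in[3/4,5/4]^A.$$
The vector $h'$ is independent of the later batches, so we can repeat the argument. After $2L$ rounds,
$$Xh\in\mathcal C+2\cdot8^{-2L}Z.\tag{3}$$

We use (3) for each of the vectors $h^*\pm\frac18e_j$, $j\in A$. This involves at most $e^{4L}$ likely events. Let $v$ be non-negative on $\mathcal C$, and put $z_j=\langle v,x_j\rangle$. Choosing the best $j$ and sign in (3) gives
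$$\langle v,Xh^*\rangle\ge\tfrac18\max_{j\in A}|z_j|-2\cdot8^{-2L}\sum_{j\in A}|z_j|\ge0,$$
because $|A|\le e^{3L}$. By Farkas' lemma, $Xh^*\in\mathcal C$.

The total failure probability is $O(e^{-6L})\le\delta/2$. The atoms are independent of $A$, and with probability at least $1/2$ there are $O(rt/\theta)$ of them. Hence some fixed choice of $O(rt/\theta)$ atoms fails with probability at most $\delta$. □

### 4.2 Lower bounds

We now prove Part (b) of Theorem 1. The matrix $M$ will be block diagonal with $B$ copies of a non-negative matrix $S$, padded with zero columns. We use the following property of $S$.

Say that $S$, with $K$ columns, is *$\kappa$-hard* for a class of vectors if there are a finite set $\mathcal E$ of *tests*, a column index $v(e)$ for each test, and a relation "$g$ *serves* $e$" for non-zero $g$ in the class, such that:

- every non-negative representation of the column $S_{v(e)}$ by vectors in the class uses one that serves $e$;
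- each vector serves at most $|\mathcal E|/\kappa$ tests;
- each column has at most $4|\mathcal E|/K$ tests.

The $3\times K$ matrix with columns $(1,v,v^2)^T$, $v\in[K]$, is $K$-hard for vectors in its own cone. Indeed, each column spans an extreme ray, so we take one test per column, served by its positive multiples. For arbitrary atoms we use the construction of [4], which we verify in Appendix C.

**Lemma 7.** *For $K=2^\ell\to\infty$, there is a non-negative $K\times K$ matrix of rank $K^{o(1)}$ that is $K^{1-o(1)}$-hard for all non-negative vectors.*

The key step is that hardness adds up over the blocks, even after projection.

**Lemma 8.** *In the setting of Theorem 1(b), let $\theta=p/d$, $K\le(\log\log d)/(4\theta)$ and $B\le r$. Let $S$ be $\kappa$-hard, with $\kappa\le K$. With probability $1-o(1)$, every non-negative factorization of $MP^T$ whose atoms lie blockwise in the given class has more than $B\kappa/2$ atoms.*

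*Proof.* A block is *empty* in a row of $P$ if the row contains none of its columns. This has probability $\pi=(1-\theta)^K\ge(\log d)^{-1/2}$. Let $s=\lceil\log^2d\rceil$, and define
$$\psi(k)=-\log\big(1-(1-\pi)^k\big)\le\frac1{e^{\pi k}-1}\le\frac1{\pi k}.$$
We first show that $P$ has the following two properties with probability $1-o(1)$.

1. There are no $s$ blocks and $s$ rows such that all these blocks are non-empty in all these rows.
2. Let $v$ be a column in block $b$. Let $\mathcal F$ be any family of at most $8s$ non-empty sets of other blocks, each of size at most $s$, with $\sum_{F\in\mathcal F}\psi(|F|)\le8/\pi$. Then more than $16rs$ rows meet block $b$ exactly in $v$ and have an empty block in every $F\in\mathcal F$.

The entries of $P$ are negatively associated. So the first property fails with probability at most $d^{2s}(1-\pi)^{s^2}=o(1)$.

For the second, condition on the $p$ rows that contain $v$. By Harris' inequality, each qualifies with probability at least $\pi e^{-8/\pi}=d^{-o(1)}$. These events are decreasing functions of disjoint sets of entries, so the Chernoff bound applies. Except with probability $\exp(-pd^{-o(1)})$, at least $pd^{-o(1)}>16rs$ rows qualify. As $p\ge d^\eta$, we can take a union bound over the $d^{O(s^2)}$ choices of $b,v,\mathcal F$.

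Now consider a factorization with $N\le B\kappa/2$ atoms. The *footprint* of an atom is the set of blocks on which it is non-zero. An atom can be used in column $i$ of $MP^T$ only if no block of its footprint is empty in row $i$ of $P$.

Call an atom *private*, *small* or *large* if its footprint has size 1, between 2 and $s$, or more than $s$, respectively. Call row $i$ *spoiled* if column $i$ of $MP^T$ uses a large atom. By the first property, at most $Ns$ rows are spoiled.

Choose a block $b$ and a test $e$ uniformly at random. An atom with footprint of size $k$ serves $e$ in block $b$ with probability at most $k/(B\kappa)$. Let $\mathcal F$ consist of the footprints, with $b$ removed, of the small atoms that do so. Then:

- some private atom serves $e$ in block $b$ with probability at most $1/2$;
- $\mathbb{E}|\mathcal F|\le s$;
- $\mathbb{E}\sum_{F\in\mathcal F}\psi(|F|)\le\frac12\max_{k\ge2}k\psi(k-1)\le1/\pi$;
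- the expected number of spoiled rows meeting block $b$ exactly in $v(e)$ is at most $4Ns/K\le2rs$.

By Markov's inequality, for some pair $(b,e)$ no private atom serves it and the last three quantities are at most 8 times these bounds. The second property gives an unspoiled row that meets block $b$ exactly in $v(e)$ and has an empty block in every $F\in\mathcal F$.

The corresponding column of $MP^T$ equals $S_{v(e)}$ on block $b$, so it uses an atom that serves $e$ there. This atom cannot be private, small or large, a contradiction. □

Let $K$ be the largest power of two allowed by Lemma 8, and let $B=\lfloor r/\operatorname{rank}(S)\rfloor$. The $3\times K$ matrix gives the second row of Table 1. Lemma 7 gives the third, since $\operatorname{rank}(S)=K^{o(1)}\le d^{o(1)}\le r$.

For the first row, use the $3\times K$ matrix with $K=\lfloor(\log p)/(4\theta)\rfloor$, so that $(1-\theta)^K\ge p^{-1/2}$. By negative association, a given column is never selected alone from its block with probability at most $e^{-\sqrt p}$. So with probability $1-o(1)$, all $BK$ columns are needed as atoms. In all three cases $BK\le d\le n$, which completes the proof of Theorem 1. □

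Taking $d=2r^2$ and $p=r^2$ shows that the bound $O(r\log\log r)$ of Theorem 2 is optimal for $\theta=1/2$ and $\delta=r^{-10}$.

### 4.3 Guarantees for overcomplete dictionaries

We return to factorizations with a sparse coefficient matrix, now without assuming that the dictionary has full column rank.

**Corollary 1.** *Let $M=WH$, where $W\ge0$ has $R$ columns and rank $r$, and the rows of $H$ are indicators of disjoint sets of size $k\le d/p$. With probability at least $1-1/d$,*
$$\operatorname{rank}_+(MP^T)=O\Big(\frac{rd}{kp}\log^2(Rd)\Big).$$

*Proof.* A column $\xi$ of $HP^T$ has independent binomial entries with mean $\mu=kp/d\le1$. Let $q=\lceil\log_2(4Rd^2)\rceil$. With probability at least $1-1/(2d)$, no entry of $HP^T$ exceeds $q$.

Place each index $j$ in a uniformly random choice of $\min\{\xi_j,q\}$ of the sets $A_1,\dots,A_q$. Each $A_l$ is $\theta$-random for the same $\theta\ge\mu/(2q)$. When no entry exceeds $q$, we have $W\xi=\sum_l\sum_{j\in A_l}W_j$. Apply Theorem 2 to the columns of $W$ with $\delta=1/(2qd^2)$, and take a union bound. □

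Here $\operatorname{rank}_+(M)=\operatorname{rank}_+(W)$. Take $W$ from Lemma 7, $k=R$ and $n=R^2$, together with the parameters $p=\Theta(\log n)$ and $d=400p(R+k)$ of [1]. The projection then lowers the non-negative rank from $R^{1-o(1)}$ to $R^{o(1)}$.

## 5 Conclusion

A random binary projection leaves a gap of at most $O((d/p)\log\log d)$ between rank and non-negative rank, once the rank is at least polylogarithmic in $d$. In the range of Table 1, this is tight up to a constant for atoms in the cone of the data. For arbitrary atoms our bounds differ by the $o(1)$ in the exponent, which comes entirely from Lemma 7. Closing this gap, and finding the right additive term for very small ranks, remain open.

## A Probabilistic tools

**Bernstein's and Talagrand's inequalities.** A sum of independent centered terms bounded by $\beta$, with total variance at most $V$, has absolute value $O(\sqrt{Vx}+\beta x)$ with probability at least $1-2e^{-x}$. The same holds for martingale differences, with conditional variances [17]. For a family of such sums in the same independent variables, the supremum $U$ satisfies $U\le2\mathbb{E}U+O(\sqrt{Vx}+\beta x)$ with probability at least $1-e^{-x}$ [18].

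**Matrix Chernoff bounds [19].** Let $Y$ be a sum of independent matrices $0\preceq Y_j\preceq\beta I$ of dimension at most $r$, with $\mathbb{E}Y=\mu I$. Then $\mathbb{E}\operatorname{tr}e^{-Y/\beta}\le re^{-(1-1/e)\mu/\beta}$. Also, $\|Y-\mu I\|=O(\sqrt{\mu\beta x}+\beta x)$ with probability at least $1-2re^{-x}$.

**Symmetrization, contraction and covering [20].** For independent processes $F_j$, we have $\mathbb{E}\sup_v\sum_j(\mathbb{E}F_j(v)-F_j(v))\le2\,\mathbb{E}\sup_v\sum_j\epsilon_jF_j(v)$. For 1-Lipschitz $\phi$, we have $\mathbb{E}\sup_f\sum_j\epsilon_j\phi(f_j)\le\mathbb{E}\sup_f\sum_j\epsilon_jf_j$. Maurey's bound says that the unit $\ell_1$ ball in $\mathbb{R}^n$ is covered by $(2n+1)^b$ Euclidean balls of radius $b^{-1/2}$.

**Correlation inequalities.** The indicators of independent uniform subsets of fixed sizes are negatively associated. So are functions of disjoint sets of these indicators that are all increasing, or all decreasing. For negatively associated indicators, Chernoff bounds hold, and the probability that all equal 1 is at most the product of the marginals [21, 22]. Harris' inequality says that decreasing events of independent bits are positively correlated [23].

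## B Additional proofs for Section 4.1

*Proof of Lemma 1.* For positive numbers $\nu_j$, define
$$\Gamma=\sum_j\nu_jx_jx_j^T,\qquad\tau_j=\nu_jx_j^T\Gamma^+x_j,\qquad w_j=\min\{\alpha,1/\nu_j\}.$$
Note that $\sum_j\tau_j\le r$. Start from $\nu_j=1/\gamma$ and cycle through the indices forever, halving $\nu_j$ whenever $\tau_j>w_j$.

Such a step at most halves $\tau_j$, at most doubles $w_j$, and decreases no other $\tau_i$. So every index that has been touched satisfies $w_j\le4\tau_j$ from then on. The touched indices therefore have total weight at most $4r$.

The $\nu_j$ decrease to limits, and we define $w_j$ and $\Gamma$ from these limits, with $1/0=\infty$. Then $\nu_jx_jx_j^T\preceq w_j\Gamma$ for every $j$. This is trivial if $\nu_j=0$. Otherwise it held at all sufficiently late visits to $j$, and it passes to the limit.

Put $\sigma_j=\sqrt{\nu_jw_j}$ and $u_j=\sigma_jx_j/w_j$, and choose coordinates in which $\Gamma=I$. Since $w_ju_ju_j^T=\nu_jx_jx_j^T$, the displayed properties of the lemma follow. Finally, $\sigma_j<1$ means $\nu_j<1/\alpha$, so $j$ was touched and $w_j=\alpha$. □

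*Proof of Lemma 2.* Apply Lemma 1 with $\alpha=\theta/(C'L)$ for a large constant $C'$, and $\gamma=\min\{\alpha,r/n\}$. Let $S_1,S_2$ be independent sets, each containing every $j$ independently with probability $w_j/\alpha$. For $b=1,2$, define
$$y=\sum_{j\in A}w_ju_j,\qquad y_b=\alpha\sum_{j\in A\cap S_b}u_j,\qquad\Gamma_b=\alpha\sum_{j\in A\cap S_b}u_ju_j^T.$$
By the scalar and matrix Chernoff bounds, it is likely that $|S_b|=O(r/\alpha)$, $\Gamma_b\succeq\frac\theta2I$ and $\sum_{j\in A}w_ju_ju_j^T\preceq2\theta I$.

We have $y-y_2=\alpha\sum_{i\in A\cap S_1}c_iu_i$, where $c_i=u_i^T\Gamma_1^{-1}(y-y_2)$. Given $A$ and $S_1$, each $c_i$ is a sum of independent centered terms bounded by $2\alpha/\theta$, with total variance at most $8\alpha/\theta$. So it is likely that all $|c_i|\le1/4$. The same holds with $S_1$ and $S_2$ exchanged. Now write
$$\sum_{j\in A}x_j=\tfrac12\big[y_1+(y-y_2)\big]+\tfrac12\big[y_2+(y-y_1)\big]+\sum_{j\in A}(1-\sigma_j)x_j.$$
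Every index with $\sigma_j<1$ lies in both samples. So this has the required form, with $J=S_1\cup S_2$ and
$$\mu_j=1-\sigma_j+\frac{\alpha\sigma_j}{2w_j}\big(\mathbf 1[j\in S_1]+\mathbf 1[j\in S_2]\big).$$
Finally, fix $S_1$ and $S_2$ by averaging. □

*Proof of Lemma 3.* The first claim follows from (1) and Bernstein's inequality. For the second, let $\Phi=\operatorname{tr}(\frac1{12}I-\Sigma_{A_0})_+$. Since $\mathbb{E}\Sigma_{A_0}=I/3$ and $\omega_j\le1/t$, the matrix Chernoff bound gives
$$\mathbb{E}\Phi\le e^{t/12}\,\mathbb{E}\operatorname{tr}e^{-t\Sigma_{A_0}}\le re^{-t/10}.$$
Adding $j$ to $A_0$ raises the eigenvalues by a total of at most $\omega_j$, so it changes $\Phi$ by at most $\omega_j\le1$. The Doob martingale of $\Phi$ therefore has total conditional variance at most $\theta\sum_j\omega_j^2=O(r)$. Hence it is likely that $\Phi\le re^{-t/10}+O(\sqrt{rL})$.

The number of eigenvalues below $1/24$ is at most $24\Phi$. This is at most $r/L^{13}$, because $r\ge L^{28}$ and $C$ is large. □

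*Proof of Lemma 5.* Condition on $A_0$ as in Lemma 3. Let $Q$ project onto the eigenvectors of $\Sigma_{A_0}$ with eigenvalue below $1/24$. Apply Lemma 1 to the vectors $y_j=\sqrt{\omega_j}\,Qu_j$, with $\gamma=\alpha=\theta/(C'L)$. We obtain $\sigma_j\in[0,1]$ such that
$$\sigma_j^2y_jy_j^T\preceq\alpha\Gamma,\qquad\text{where }\Gamma=\sum_j\sigma_j^2y_jy_j^T.$$
The set $G_0=\{j:\sigma_j=1\}$ omits at most $4\operatorname{rank}(Q)/\alpha=O(r/(\theta L^{12}))$ indices. Let $G=G_0\cup A$.

By the matrix Chernoff bounds for $A_1$, it is likely that $\theta\Gamma\preceq6Q\Sigma_{A_1}Q$ and $\Sigma_{A_1}\preceq O(L)I$. Put $\Sigma=\Sigma_{A_0\cup A_1}$ and $Q'=I-Q$. Then $Q'\preceq24\Sigma$, and so
$$\theta\Gamma\preceq12\Sigma_{A_1}+12Q'\Sigma_{A_1}Q'\preceq O(L)\Sigma.$$
We also have $\omega_ju_ju_j^T\preceq2y_jy_j^T+2\omega_jQ'u_ju_j^TQ'$. Using this for a single $j\in G_0$, and then summing it over $G_0$ with the help of (1), gives
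$$\omega_ju_ju_j^T\preceq O(L)\Sigma\quad(j\in G_0),\qquad\theta\Sigma_{G_0}\preceq O(L)\Sigma.\tag{4}$$

Let $g=\sum_{a,j}\zeta_{a,j}x_j$, with $\zeta_{a,j}$ as in Part 2 but with $j$ allowed to range over all of $G_0$. By (4), $g$ lies in the range of $\Sigma$. Hence $g=\sum_{i\in A_0\cup A_1}c_ix_i$ with $c_i=u_i^T\Sigma^+g$.

For these $i$ we have $u_i^T\Sigma^+u_i\le1/\omega_i\le L$. By (4), the terms of $c_i$ are therefore $O(\varepsilon L)$, and their total variance is $O(\varepsilon^2L^2)$. So it is likely that all $|c_i|=O(\varepsilon L^2)$, which proves Part 2.

This argument conditioned only on $A_0$ and $A_1$. We may thus apply it to $\zeta_j=\mathbf 1[j\in A_2]-\theta/3$, with $\varepsilon=1$. It shows that $\frac\theta3\sum_{j\in G_0}x_j$ is likely to lie in $\sum_{j\in A_2\cap G_0}x_j+O(L^2)Z$. Every sum over a subset of $A$ lies in $Z$, so Part 1 follows. □

## C Proof of Lemma 7

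The construction follows [4], and the bound on rectangles is a prime-modulus version of Sgall's theorem [9]. We include a proof for completeness.

Choose a prime $q\in[\sqrt\ell,2\sqrt\ell]$. For $a,b\in\{0,1\}^\ell$, let
$$S_{ab}=\prod_{0\le i\le\ell/q}\big(\langle a,b\rangle-iq\big)^2.$$
This is a polynomial of degree $O(\sqrt\ell)$ in $a$, so $\operatorname{rank}(S)\le\ell^{O(\sqrt\ell)}=K^{o(1)}$.

An entry is non-zero exactly when $\langle a,b\rangle\not\equiv0\pmod q$. Conditioning on all but one coordinate shows that at least a quarter of the entries are non-zero. Let these entries be the tests, so that each column has at most $K\le4|\mathcal E|/K$ of them.

Say that $g\ge0$ serves $(a,b)$ if $g_a>0$ and the support of $g$ lies in that of column $b$. Every non-negative representation of column $b$ uses such a vector. The tests served by $g$ form a rectangle $\mathcal A\times\mathcal B$ of non-zero entries. It suffices to prove that $|\mathcal A||\mathcal B|\le2^\ell\ell^q$, since then we can take $\kappa=K/(4\ell^q)$.

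We work over $\mathbb{F}_q$. Given a monomial order, call a monomial *standard* for $\mathcal A$ if, as a function on $\mathcal A$, it is not a linear combination of smaller monomials. The standard monomials form a basis of the functions on $\mathcal A$. They are square-free and closed under division, so they form a down-set of size $|\mathcal A|$ in $\{0,1\}^\ell$.

For $\mathcal A$, order the monomials by degree and break ties lexicographically. For $\mathcal B$, order them by degree and break ties in the opposite way. Both are monomial orders.

Suppose that a monomial $x^I$ of degree $q-1$ is standard for both sets. Then there are linear functionals on the functions on $\mathcal A$ and on $\mathcal B$, each equal to 1 at $x^I$ and to 0 at all monomials that are smaller in its own order. Every other monomial of degree at most $q-1$ is smaller than $x^I$ in at least one of the two orders. On $\mathcal A\times\mathcal B$ we have
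$$0=\langle a,b\rangle^{q-1}-1=\sum_{|J|\le q-1}c_Ja^Jb^J,\qquad c_I=(q-1)!.$$
Applying both functionals gives $(q-1)!=0$ in $\mathbb{F}_q$, which is false.

The two down-sets thus share only sets of size less than $q-1$, and there are at most $\ell^q$ of these. Harris' inequality now gives $|\mathcal A||\mathcal B|\le2^\ell\ell^q$. □
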